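# Two Phase Transitions in the Graph of Overlapping Bootstrap Samples

Claude

*Autonomous unpublished manuscript*

For each $n$ draw $n$ integers with replacement from $\{0,\dots,\lceil n^3/\lambda\rceil-1\}$, and join two indices if their samples have an element in common. We determine the number and size of the infinite components of this graph in both resampling models of Csörgő and Wu: independent samples, and samples generated by a single sequence of uniform random variables. Almost surely, there is no infinite component for $\lambda\le2/3$, there are infinitely many for $2/3<\lambda\le3/4$, and there is exactly one for $\lambda>3/4$. In the middle phase every infinite component has $N^{\beta+o(1)}$ vertices up to $N$, where $\beta=\frac12-\sqrt{\frac94-3\lambda}$. For every $\lambda$, the union of the infinite components has density equal to the survival probability of a Poisson$(3\lambda/2)$ branching process.

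## 1. Introduction

Let $X_0,X_1,\dots$ be independent and identically distributed random variables, and let $\mathscr I_n$ be a multiset of $n$ integers drawn with replacement from $\{0,\dots,m_n-1\}$, independently of these variables. In their study of strong laws for the bootstrap, Csörgő and Wu [5] consider the averages $a_n=n^{-1}\sum_{k\in\mathscr I_n}X_k$ under two joint distributions of the multisets:
$$\mathscr I_n^{\triangle}=\{\lfloor m_nU_{n,1}\rfloor,\dots,\lfloor m_nU_{n,n}\rfloor\}\qquad\text{and}\qquad \mathscr I_n^{\star}=\{\lfloor m_nU_1\rfloor,\dots,\lfloor m_nU_n\rfloor\}.$$
Here the $U_{n,i}$ and the $U_i$ are independent Uniform$(0,1)$ variables. We call these the *triangular model* and the *sequence model*.

For $m_n=\lfloor n^\alpha\rfloor$ with $\alpha>3$, Theorems 2.1 and 2.2 of [5] show that $\mathscr I_n$ eventually shares only boundedly many elements with all later multisets. This makes the averages nearly independent. The argument stops at $\alpha=3$, the only exponent for which the expected number of overlaps of a sample stays away from both $0$ and $\infty$.

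We ask how far dependence travels at this exponent. Fix $\lambda>0$ and put, throughout the paper,
$$m_n=\lceil n^3/\lambda\rceil .$$
Let $\Gamma$ be the graph on $\mathbb N$ in which $a\ne b$ are adjacent if $\mathscr I_a$ and $\mathscr I_b$ have a common element. It arises from the infinite graph of [5] by contracting each multiset to a vertex. Given the uniform variables, averages from different components of $\Gamma$ are independent, while adjacent ones are positively correlated if $0<\operatorname{Var}X_0<\infty$. Does the sequence $\{a_n\}$ break up into finite independent blocks?

Let $\theta(\lambda)$ be the largest solution of $\theta=1-e^{-3\lambda\theta/2}$, and for $\lambda\le3/4$ put
$$\beta(\lambda)=\tfrac12-\sqrt{\tfrac94-3\lambda}.$$
Write $[N]=\{1,\dots,N\}$. Theorems 3.2, 4.1 and 4.2 give the following answer, almost surely and in both models.

| Range | Infinite components | Size of each in $[N]$ | Density of their union |
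|---|---|---|---|
| $\lambda\le 2/3$ | none | | $0$ |
| $2/3<\lambda\le3/4$ | infinitely many | $N^{\beta(\lambda)+o(1)}$ | $\theta(\lambda)$ |
| $\lambda>3/4$ | one | $(\theta(\lambda)+o(1))N$ | $\theta(\lambda)$ |

In particular, for $m_n=n^3$ one block contains about $58\%$ of all the averages, and every other block is finite.

The expected number of overlaps between samples $a$ and $b$ is about $\lambda h(a,b)$, where
$$h(x,y)=(x\wedge y)/(x\vee y)^2 .$$
Graphs with *independent* edges and a kernel homogeneous of degree $-1$ have a long history. Kalikow and Weiss [10] and Shepp [12] settled the connectedness problem for the kernel $1/(x\vee y)$. For a class of such kernels, Durrett and Kesten [8] found the connectedness threshold $1/\int_0^\infty h(1,y)y^{-1/2}dy$, an expression that equals $3/4$ for our $h$. Finite versions are treated in [4, 7].

Closest to our work, Mörters and Schleicher [11] determined the exponent of the largest subcritical component in finite graphs with kernel $(x\wedge y)^{-\gamma}(x\vee y)^{\gamma-1}$, $0<\gamma<1/2$. Their formula gives $\beta(\lambda)$ on formally setting $\gamma=-1$. We follow them in using a branching random walk on the logarithmic scale and iterating over scales. For their kernels, and for $1/(x\vee y)$, all degrees in the infinite graph are infinite, so our first transition has no counterpart. The pattern of three phases is familiar from percolation on nonamenable graphs [9].

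The main difficulty is that the edges of the sequence model are far from independent. A single variable $U_i$ enters all samples from the $i$th on, and overlaps come in arithmetic families. For example, if $\lambda=1$ and $i\ne j$, then given $\lfloor a^3U_i\rfloor=\lfloor b^3U_j\rfloor$, the same equation holds for $ka$ and $kb$ with probability $k^{-3}$. We handle this by an elementary Diophantine inequality, the local lemma, and an argument that resamples one variable at a time.

Section 2 describes neighbourhoods in $\Gamma$, Section 3 bounds components from above, and Section 4 constructs infinite components. Each section gives its results before their proofs. Positive constants $c,C$ may depend on $\lambda$ and other fixed parameters. A *dyadic* number is a power of two.

## 2. Neighbourhoods in the graph of overlaps

Arrange the draws in a table. The *cell* $(n,i)$, $1\le i\le n$, lies in *row* $n$ and *column* $i$. Its *seed* $U$ is $U_{n,i}$ or $U_i$, according to the model, and its *value* is $\lfloor m_nU\rfloor$. In the sequence model we also call $U_i$ 'seed $i$'. Different columns are independent in both models.

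A *pair* consists of two cells with different rows and different seeds. It *matches* if its two values agree. A pair with rows $a<b$ matches with probability $1/m_b$, and
$$\text{given a match, its seed in row }n\in\{a,b\}\text{ is uniform on }(0,m_a/m_n).\tag{2.1}$$
Hence each row meets only finitely many matching pairs, almost surely.

In the triangular model a *link* is a matching pair. In the sequence model we require also that both cells be *proper*, where $(n,i)$ is proper if $n\ge n_0$ and $U_i\ge n^{-5/4}$. For a sufficiently large constant $n_0$ this has two consequences in that model.

* The values in a column increase strictly from any proper cell on.
* The rows $a<b$ of a link satisfy $b^{-5/4}<m_a/m_b$, and hence $b\le a^{7/4}$. In particular, both rows of a link containing seed $s$ are at least $\sqrt s$.

Almost surely $\inf_i i^{9/8}U_i>0$, so only finitely many cells are improper.

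For $J\subset\mathbb N$, let $\Gamma_J$ be the graph on the rows formed by the links with both columns in $J$. The locally finite graphs $\Gamma$ and $\Gamma_{\mathbb N}$ differ in finitely many edges. It therefore suffices to prove the theorems of Sections 3 and 4 for $\Gamma_{\mathbb N}$, and we do so without further comment.

In the *branching random walk with parameter $\lambda$*, a particle at $x>0$ has children at the points of a Poisson process with intensity $\lambda h(x,y)\,dy$. Equivalently, it has a Poisson$(3\lambda/2)$ number of children, whose logarithmic displacements are independent with density $\frac23e^{-t}$ for $t>0$ and $\frac23e^{2t}$ for $t<0$. The survival probability is $\theta(\lambda)$, the mean displacement is $1/2$, and
$$\phi(\gamma):=\mathbb E\sum_{\text{children }y}(y/x)^{-\gamma}=\frac{\lambda}{1+\gamma}+\frac{\lambda}{2-\gamma},\qquad-1<\gamma<2 .$$
Note that $\phi(0)=3\lambda/2$, that $\min\phi=\phi(1/2)=4\lambda/3$, and that $\beta(\lambda)$ is the smaller root of $\phi=1$.

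**Theorem 2.1.** *Let $J$ be a periodic set of density $\kappa>0$. In both models there is a $c_0\in(0,1/3)$ such that the following holds for large $N$. Let $k\le c_0\log N$, and let $v_1,v_2\in(N,2N]$ satisfy $\gcd(v_1,v_2)\le N^{1/3}$. Then $\Gamma_J$ can be coupled with two independent branching random walks with parameter $\kappa^2\lambda$, started at $v_1$ and $v_2$, so that with probability at least $1-N^{-c_0}$:*

*(i) the particles $x$ of generations $0,\dots,k$ have different rows $\lceil x\rceil$;*

*(ii) the edges of $\Gamma_J$ at the rows of generations $0,\dots,k-1$ are exactly those between parents and children.*

**Corollary 2.2.** *For dyadic $N$ and $v\in(N,2N]$, let $F_v$ be an event determined by the sets of rows at distances $1,\dots,k$ from $v$ in $\Gamma_J$, where $k\le c_0\log N$. Let $f_v$ be the probability of the corresponding event for the branching random walk. Then almost surely*
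$$\sum_{N<v\le2N}(\mathbf 1_{F_v}-f_v)=o(N).$$
*Moreover, for every $\varepsilon>0$, the union of the infinite components of $\Gamma_{\mathbb N}$ is almost surely contained in a set whose density exists and is at most $\theta(\lambda)+\varepsilon$.*

The following lemma is used throughout.

**Lemma 2.3.** *(i) Given that a seed $s$ equals $u$, the expected number of matching pairs that contain it and meet row $a$ is at most $Ca^{-1}u^{-1/3}$. In the sequence model it is at most*
$$\nu_s(a,u):=Ca^{-1}u^{-1/3}\,\mathbf 1(s\le Cau^{-1/3}).$$
*(ii) In the sequence model, if $\{(a,i),(b,j)\}$ and $\{(a',i),(b',j)\}$ both match, then*
$$U_i\,(ab')^2\,|ab'-a'b|\le C(b\vee b')^3.\tag{2.2}$$

**Proof.** (i) If $s$ is used in row $a$, the other row $b$ must satisfy $m_b>m_au$. These pairs contribute at most $\sum_{b\ge cau^{1/3}}b/m_b$. If $s$ is used in the other row $b$, then $m_bu<m_a$, so $b\le Cau^{-1/3}$, and each such $b$ contributes at most $a/m_a$. In the sequence model $s$ is at most the row in which it is used.

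(ii) Both $|a^3U_i-b^3U_j|$ and $|a'^3U_i-b'^3U_j|$ are at most $C$. Eliminate $U_j$ and use $|x^3-y^3|\ge x^2|x-y|$ for $x,y>0$. □

We also need the local lemma [2, Lemma 5.1.1]. Suppose that events $E_e$ are functions of independent variables, and write $e'\sim e$ if two of them share a variable. If $0\le x_e<1$ and $\mathbb P(E_e)\le x_e\prod_{e'\sim e}(1-x_{e'})$ for all $e$, then with probability at least $\prod_e(1-x_e)$ none of them occurs. The countable case follows from the finite one by a limit.

**Proof of Theorem 2.1.** Put $M=N^{1/100}$. We use an intermediate branching process. For every pair $e$ with columns in $J$ that meets row $a$, an individual in row $a$ has a Poisson number of children in the other row of $e$, with mean $\mathbb P(e\text{ matches})$. Each birth is marked by $e$ and by numerical values for its two seeds. These are drawn from their joint law given a match, independently for different births.

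The intensity of births in row $b\ne a$ is $(\kappa^2ab+O(a+b))/m_{a\vee b}$. As a function of $b$, this is within $O(1/a)$ in $\ell^1$ of $\kappa^2\lambda\int_{b-1}^bh(x,y)\,dy$ whenever $\lceil x\rceil=a$.

For the two branching random walks, the sum of $(x/N)^{1/2}+(N/x)^{1/2}$ over generations $0,\dots,k$ has mean at most $C^{k+1}$. This is at most $M^{1/4}$ if $c_0$ is small. So, with probability $1-O(M^{-1/4})$, their rows can be made to agree with the intermediate process up to generation $k$, and

(a) there are at most $M$ individuals, all with rows in $[N/M,NM]$.

Call an outcome $T$ of these generations *regular* if it satisfies (a) and also:

(b) the rows of any two individuals have greatest common divisor at most $N^{1/3}$, and no seed occurs in two births;

(c) all seeds of $T$ are at least $M^{-9}$;

(d) no matching pair meets a row of $T$ and takes its seeds from two different births.

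To estimate the failure of (b), reveal the Poisson families one at a time. A parent obeying (a) has intensity at most $CM/N$ for births in any given row. By Lemma 2.3(i), the same bound holds for births using any given seed. By the divisor bound, at most $MN^{2/3+o(1)}$ rows up to $NM$ have a common divisor exceeding $N^{1/3}$ with a given such row. Thus (b) fails, while (a) holds, with probability $O(M^5N^{-1/3})$.

Given births satisfying (a) and (b), each seed has density at most $CM^6$ by (2.1). Hence (c) fails with probability $O(M^{-2})$. Since $\sum_b1/m_{a\vee b}\le C/a^2$, condition (d) fails with probability $O(M^{17}/N^2)$. Altogether, $T$ is regular with probability $1-O(M^{-1/4})$.

Fix a regular $T$. Let $R$ be the set of rows of generations $0,\dots,k-1$, and let $\Lambda\le CM$ be their total birth intensity. In the actual table, condition on the seeds of $T$ having the prescribed values. Every birth is then a link. We show that no other pair meeting $R$ matches, with probability at least $(1-CM^7/N)e^{-\Lambda}$.

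First consider pairs with both seeds in $T$. By (d), the only remaining possibility occurs in the sequence model: a birth $\{(a,i),(b,j)\}$ and another matching pair $\{(a',i),(b',j)\}$, with $a'\in R$, say. By (c) we have $b'\in[N/M^5,NM^5]$. Since $M^{36}=o(N)$, inequality (2.2) forces $ab'=a'b$. Then $a\le\gcd(a,a')\gcd(a,b)$, which contradicts (a) and (b) unless $a'=a$. In that case the two pairs coincide.

Let $p_e$ be the conditional matching probabilities of the remaining pairs meeting $R$. By Lemma 2.3(i), those that contain a seed of $T$ have total probability $O(M^6/N)$. By this and the same lemma, those that contain any given unconditioned seed have total probability at most $\eta:=CM^6/N$. The local lemma applies with $x_e=(1+8\eta)p_e$. It shows that none matches with probability at least
$$\exp\{-(1+C\eta)(\Lambda+\eta)\}\ge(1-CM^7/N)e^{-\Lambda}.$$

The intermediate process gives the births of $T$ probability $e^{-\Lambda}\prod_{e\in T}\mathbb P(e\text{ matches})$. In the table these pairs match independently, by (b), and their seeds have the same conditional law as the marks. So on regular outcomes the law of the actual neighbourhoods dominates $1-CM^7/N$ times the law of the intermediate process. The total variation distance is therefore $O(M^{-1/4})$, which gives the coupling. □

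**Proof of Corollary 2.2.** Only $O(N^{5/3})$ choices of $(v_1,v_2)$ violate the divisor condition. By Theorem 2.1 the sum has second moment $O(N^{2-c_0})$, and the Borel–Cantelli lemma gives the first statement.

Apply it, for fixed $k$, to the event that some row is at distance $k$ from $v$, restricting $v$ to fixed fractional subintervals of $(N,2N]$. The set of such $v$ then has density equal to the probability of survival to generation $k$. This decreases to $\theta(\lambda)$. □

## 3. Finite and thin components

**Theorem 3.1.** *Let $\lambda\le3/4$ and $\gamma>\max(\beta(\lambda),0)$. In both models, almost surely, every component $\mathscr C$ of $\Gamma$ satisfies $\sum_{w\in\mathscr C}w^{-\gamma}<\infty$, and hence $|\mathscr C\cap[N]|=O(N^\gamma)$.*

**Theorem 3.2.** *If $\lambda\le2/3$, then in both models all components of $\Gamma$ are almost surely finite.*

A *path* is a sequence of distinct rows together with a link between each two consecutive ones. It is *clean* if no seed occurs in two of its links. Clean paths can be counted as if edges were independent.

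In the triangular model every shortest path is clean. Indeed, if two consecutive links share a cell, then their outer rows are adjacent. The work therefore lies in the sequence model, to which Lemmas 3.4 and 3.5 refer.

Put $p(a,b)=\lambda h(a,b)$ for $a\ne b$, put $p(a,a)=0$, and let $g=\sum_{k\ge0}p^k$, with matrix powers. The expected number of clean paths from $a$ to $b$ is at most $g(a,b)$.

**Lemma 3.3.** *For $0\le\gamma\le1$,*
$$\sum_bp(a,b)b^{-\gamma}\le\phi(\gamma)a^{-\gamma}.\tag{3.1}$$
*If $\lambda\le3/4$, then*
$$g(a,b)\le\mathbf 1(a=b)+\frac94\,\frac{1+\log(a\wedge b)}{\sqrt{ab}}.\tag{3.2}$$

Compare the estimates at the critical value in [7].

**Proof.** For (3.1), bound the monotone sums over $b<a$ and $b>a$ by integrals over $(0,a)$ and $(a,\infty)$.

For (3.2) we may take $\lambda=3/4$. Fix $b$ and put $\psi(x)=x^{-1/2}(1+\log(x\wedge b))$. The function $h(a,x)\psi(x)$ increases on $[1,a]$ and decreases on $[a,\infty)$. Comparing with an integral and substituting $x=e^t$ gives
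$$(p\psi)(a)\le a^{-1/2}\int_0^\infty\tfrac34e^{-3|t-\log a|/2}\,\big(1+(t\wedge\log b)\big)\,dt .$$
The same integrand has a positive integral over $t<0$, since $\int_{-\infty}^0e^{3t/2}(1+t)\,dt=2/9$. Extending the integral to $\mathbb R$ therefore yields
$$(p\psi)(a)\le\psi(a)-\tfrac13a^{-1/2}e^{-3|\log(a/b)|/2}\le\psi(a)-\tfrac49\sqrt b\,p(a,b).$$
By iteration, $\frac49\sqrt b\sum_{k\ge1}p^k(a,b)\le\psi(a)$. □

For dyadic $A\le B$, let $t_{ij}(A,B)$ count the links $\{(a,i),(b,j)\}$ with $a<b$, $a\in[A,2A)$ and $b\in[B,2B)$. It vanishes unless $i,j<2B$ and $B\le4A^2$. Let $d_s(N)$ count the links that contain seed $s$ and meet a row in $[N]$. It vanishes for $s>N^2$.

**Lemma 3.4.** *We have $\mathbb E\,t_{ij}(A,B)^2\le CAB^{-2}\log^2(2A)$. Almost surely, $\max_sd_s(N)=O(N^{1/2+\varepsilon})$ for every $\varepsilon>0$.*

**Proof.** By (2.2), the ratios $b/a$ of the links counted lie in an interval of length $CB/(A^4U_i)$. Distinct ratios differ by at least $1/(4A^2)$, and there are at most $AB$ of them in any case. So their number is at most $C\min(1/U_i,A^3)$. At most $2\gcd(a,b)$ of the links have the ratio $b/a$. By the Cauchy–Schwarz inequality,
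$$t_{ij}(A,B)^2\le C\min(1/U_i,A^3)\sum_{\text{links}}\gcd(a,b).$$
Given any one of these matches, $U_i$ is uniform on $(0,1)$. The expectation is thus at most $CB^{-3}\log(2A)\sum_{a,b}\gcd(a,b)$, and the last sum is $O(AB\log 2A)$.

Two links containing $s$ have either different or equal second seeds. Hence
$$\sum_s\mathbb E\,d_s(N)^2\le\sum_{s\le N^2}\mathbb E\Big(\sum_{a\le N}\nu_s(a,U_s)\Big)^2+4\sum_{i,j}\mathbb E\Big(\sum_{A\le N,\,B}t_{ij}(A,B)\Big)^2 .$$
The $s$th term of the first sum is at most $C\min(1,N/s)\log^2N$. The second sum involves $O(\log^2N)$ choices of $(A,B)$, so it is $O(N\log^5N)$ by the first assertion. Now apply Markov's inequality and the Borel–Cantelli lemma along dyadic $N$. □

A *knot* is a path with at least two links whose last link shares a seed with its first, and which becomes clean when the last link is removed. A *double step* is a knot consisting of two links with the same two seeds. Let $D(w)$ and $D_2(w)$ be the expected numbers of knots and of double steps starting at row $w$.

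**Lemma 3.5.** *If $\lambda\le3/4$, then $\sum_wD(w)w^{-\gamma}<\infty$ for every $\gamma>0$, and $D_2(w)\le Cw^{-1/2}\log^2w$.*

**Proof.** We may assume $\gamma<1$. Give a knot starting at $w$ the weight $w^{-\gamma}$, and denote its first and last links by $f$ and $e$.

*Case 1: $e$ and $f$ share exactly one seed.* Let $f'$ be the last link before $e$ that shares a seed with $e$. Write $e=\{(n,s),(n',s')\}$, where $s$ is that seed. Either $f'=f$, or $f$ contains $s'$. No seed other than $s,s'$ is repeated.

Condition on $U_s=u$ and $U_{s'}=u'$, and let $b$ be the row at which the path enters $e$. The expected number of choices for $f'$ and the clean path from it to $b$ is at most
$$\sum_a\nu_s(a,u)g(a,b)\le\frac{C\log b}{\sqrt{usb}}.$$
Here we used (3.2) and the fact that $\nu_s(a,u)$ vanishes unless $a\ge csu^{1/3}$.

If $f'=f$, the weight is at most $s^{-\gamma/2}$. Otherwise the path between $f$ and $f'$ contributes a factor at most $\sup g\le C$, and the weighted choices of $f$ contribute at most
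$$\sum_{w\ge\sqrt{s'}}\nu_{s'}(w,u')w^{-\gamma}\le Cu'^{-1/3}s'^{-\gamma/2}.$$

Put $l=n\wedge n'$, so that $n\vee n'\le l^2$. By (2.1) and Hölder's inequality with exponents $5/3$ and $5/2$,
$$\mathbb E\big(U_s^{-1/2}U_{s'}^{-1/3}\mid e\text{ matches}\big)\le C(n/l)^{3/2}(n'/l).$$
Also,
$$\sum_{s\le n,\,s'\le n'}s^{-1/2}(s^{-\gamma/2}+s'^{-\gamma/2})\le Cn^{1/2}n'l^{-\gamma/2}.$$
The total expected weight in this case is therefore at most
$$C\sum_{n,n'}\frac{\log l}{(n\vee n')^3\sqrt l}\cdot\frac{n^2n'^2}{l^{5/2+\gamma/2}}\le C\sum_l\frac{\log^2l}{l^{1+\gamma/2}}<\infty .$$

*Case 2: $e$ and $f$ have the same seeds $i,j$ and are not consecutive.* Let $W_{ij}$ be the sum of $l^{-1/2}\log l$ over all links with these seeds, where $l$ is the smaller row of the link. By Lemma 3.4 and Minkowski's inequality,
$$\|W_{ij}\|_2\le C\sum_{B>(i\vee j)/2}\ \sum_{A\le B}\frac{\log^2(2A)}{B}\le C\,\frac{\log^3(i\vee j)}{i\vee j}.$$
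The clean path between $f$ and $e$ has distinct ends. So by (3.2) the total expected weight is at most $C\sum_{i\ne j}(i\vee j)^{-\gamma/2}\,\mathbb EW_{ij}^2<\infty$.

*Case 3: double steps.* Values increase strictly along proper cells of a column. Hence the two links cannot use the same cell in the middle row, and the three rows occur in monotone order. The links must be
$$\{(a_0,i),(a,j)\}\quad\text{and}\quad\{(a,i),(a_1,j)\},\qquad a_0<a<a_1 .$$
Put $z=|a_0a_1-a^2|$. By (2.2), $zU_i\le Ca_1/a_0^2$. Given that the second pair matches, $U_i$ is uniform on $(0,1)$. There are at most $a_0a$ choices of $(i,j)$. So the expected number of double steps on these rows is at most $C/a$ if $z=0$, and at most $C/(a_0a_1z)$ if $z\ge1$.

Fix an end $w\in\{a_0,a_1\}$; all three rows are then at most $w^4$. For each choice of the other end, a given $z$ arises from at most two values of $a$. The terms with $z\ge1$ thus sum to $O(w^{-1}\log^2w)$.

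Write $w=r^2t$ with $t$ squarefree. If $z=0$, then $w\mid a^2$, so $rt\mid a$. Consequently $D_2(w)\le C\log^2w/(rt)$. This is summable against $w^{-\gamma}$, and $rt\ge\sqrt w$. □

**Proof of Theorem 3.1.** If $\lambda<3/4$ we may assume $\gamma<1/2$, so that $\phi(\gamma)<1$. By (3.1) in this case, and by (3.2) if $\lambda=3/4$,
$$\sum_wg(v,w)w^{-\gamma}\le Cv^{-\min(\gamma,1/3)}.$$

Call a row *tangled* if some row of its component cannot be reached from it by a clean path. There are no tangled rows in the triangular model.

In the sequence model, take a shortest unclean path from a tangled row $v$. Cut it just before the first link that shares a seed with the last one. This gives a clean path followed by a knot, and the two have no common seed. Hence $\mathbb P(v\text{ tangled})\le\sum_wg(v,w)D(w)$. Lemma 3.5 and the symmetry of $g$ now give
$$\sum_v\mathbb P(v\text{ tangled})\,v^{-\gamma}<\infty .\tag{3.3}$$

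A row in the component $\mathscr C(v)$ of $v$ is either tangled or joined to $v$ by a clean path. Therefore
$$\sum_w\mathbb P(w\in\mathscr C(v))\,w^{-\gamma}<\infty ,\tag{3.4}$$
which proves the theorem. □

**Proof of Theorem 3.2.** Let $\pi(a)$ be the probability that an infinite clean path starts at $a$. Removing the first link shows that $\pi\le p\pi$. Since $\theta(\lambda)=0$, Theorem 2.1 gives $\pi(a)\to0$. So for every $\delta>0$ we have $\pi(a)\le\delta+C_\delta a^{-1/2}$. By (3.1),
$$\pi\le p^k\pi\le\delta\phi(0)^k+C_\delta\phi(1/2)^k\le\delta+C_\delta(8/9)^k .$$
Hence $\pi=0$. An infinite component contains an infinite path all of whose finite segments are shortest paths, so this settles the triangular model.

In the sequence model it remains to show that every infinite path from a fixed row $v$ has a clean tail. Put $\varepsilon=1/100$ and $\mathscr C=\mathscr C(v)$. Let $\Sigma$ be the set of seeds in the links of $\mathscr C$. Let $\mathscr R$ be the set of rows of all links, anywhere in the graph, that contain a seed of $\Sigma$. Define $\mathscr C^s,\Sigma^s,\mathscr R^s$ in the same way after deleting all links containing $s$. These three sets are independent of $U_s$ and are contained in $\mathscr C,\Sigma,\mathscr R$.

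*Step 1: these sets are sparse.* Daniels' theorem [6] states that the empirical distribution function $F_N$ of $U_1,\dots,U_N$ satisfies $\mathbb P\{\sup_xF_N(x)/x\ge t\}=1/t$ for $t\ge1$. By this, used for dyadic $N$, and by Theorem 3.1, there is almost surely an integer $K$ such that for all $N$ and $x>0$,
$$|\mathscr C\cap[N]|\le KN^\varepsilon,\qquad|\{j\le N:U_j\le x\}|\le KN^{1+\varepsilon}x.\tag{3.5}$$

We argue for each fixed $K$. The bounds (3.5) imply the same bounds with seed $s$ deleted, and those are independent of $U_s$. We may therefore use them when estimating probabilities conditional on all seeds but $s$.

Conditionally, seed $s$ lies in a link between given rows $a<b$ with probability at most
$$\frac a{m_b}+\frac{Kb^{1+\varepsilon}m_a/m_b}{m_a}=O(b^{-2+\varepsilon}),\tag{3.6}$$
and with probability zero if $b<s$. The two terms correspond to $s$ being used in row $b$ and in row $a$.

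If $s\in\Sigma$, then a link containing $s$ meets $\mathscr C^s$. By (3.6), this has conditional probability at most $C\sum_{a\in\mathscr C^s}(a\vee s)^{-1+\varepsilon}=O(s^{-1+2\varepsilon})$. It follows that $\sum_{s\in\Sigma}s^{-3\varepsilon}<\infty$ almost surely. Also $|\mathscr R\cap[N]|\le2\sum_{s\in\Sigma\cap[N^2]}d_s(N)$. By Lemma 3.4, after increasing $K$,
$$|\Sigma\cap[N]|\le KN^{3\varepsilon},\qquad|\mathscr R\cap[N]|\le KN^{2/3}.\tag{3.7}$$
We use (3.7) in the same way as (3.5).

*Step 2: three events occur only finitely often.* Consider the following.

(E1) A link containing $s$ joins a row of $\mathscr C^s$ to a row of $\mathscr R^s$.

(E2) A link containing $s$ meets $\mathscr C^s$ and has its other seed in $\Sigma^s$.

(E3) A double step starts at a row that is connected to $v$ without using either of its seeds.

By (3.5)–(3.7), the conditional probability of (E1) is $O(s^{-4/3+2\varepsilon})$.

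A link $\{(n,s),(n',j)\}$ as in (E2) has $n\ge s$ and $j\le n'\le n^{7/4}$, and its conditional probability is at most $1/m_n$. For $n\in[N,2N)$ there are $O(N^{7/4+7\varepsilon})$ such triples $(n,n',j)$ with $j\in\Sigma^s$ and with $n$ or $n'$ in $\mathscr C^s$. So (E2) has conditional probability $O(s^{-5/4+7\varepsilon})$. Thus (E1) and (E2) hold for only finitely many $s$.

By independence, the expected number of double steps as in (E3) is at most $\sum_w\mathbb P(w\in\mathscr C)D_2(w)$. This is finite by (3.4) and Lemma 3.5.

*Step 3: the tail is clean.* Let $e_1,e_2,\dots$ be the links of an infinite path from $v$. Call a seed of $e_t$ *new* if it occurs in no earlier link. If $s$ is new in $e_t$, then $e_t$ starts in $\mathscr C^s$, and all earlier seeds belong to $\Sigma^s$. By (E2), eventually each link has either two new seeds or none.

Suppose $e_t$ has two new seeds and $e_{t+1}$ has none. If the two links have the same seeds, they give an instance of (E3). Otherwise $e_{t+1}$ avoids some seed $s$ of $e_t$ and contains a seed of $e_1,\dots,e_{t-1}$. Its rows then lie in $\mathscr R^s$, so (E1) holds for $s$. Such a change therefore happens only finitely often.

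Finally, any two seeds lie together in only finitely many links, because $\sum_{a<b}1/m_b<\infty$. Hence infinitely many $e_t$ have new seeds. It follows that eventually every $e_t$ has two new seeds, so the tail is clean. □

## 4. Infinite components

**Theorem 4.1.** *Let $2/3<\lambda\le3/4$. In both models, almost surely, $\Gamma$ has infinitely many infinite components. Their union has density $\theta(\lambda)$, and every one of them satisfies*
$$\lim_{N\to\infty}\frac{\log|\mathscr C\cap[N]|}{\log N}=\beta(\lambda).$$

**Theorem 4.2.** *Let $\lambda>3/4$. In both models, almost surely, $\Gamma$ has exactly one infinite component, and its density is $\theta(\lambda)$.*

Thus the largest density of a component jumps from $0$ to $\theta(3/4)\approx0.21$ as $\lambda$ passes $3/4$.

The proofs use sprinkling, as in [1], except that we hold back whole columns instead of edges. Lemma 4.3 shows that a fresh column has a fair chance of joining two prescribed sets of rows. Lemma 4.4 passes from typical components to all infinite ones, and Lemma 4.5 supplies large pieces to be joined. Write $S/B=\{a/b:a\in S,\ b\in B\}$.

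**Lemma 4.3.** *Fix $A>1$ and $\eta>0$. Let $S,B$ be disjoint nonempty sets of rows in $[L,AL]$, and let $I\subset[L]$ have at least $\eta L$ elements. For a column $j\notin I$ with $j\le\min B$, let $Q$ be the conditional probability, given the columns in $I$, that there is a link $\{(a,i),(b,j)\}$ with $a\in S$, $b\in B$ and $i\in I$. Then for large $L$, with probability at least $1-e^{-cL}$,*
$$Q\ge c\,|S/B|\,L^{-2}\ge|S||B|\,L^{-2-o(1)},$$
*uniformly in $S,B,I$.*

Note that $Q$ does not depend on $j$.

**Proof.** By the divisor bound, $ab'=a'b$ has at most $|S||B|L^{o(1)}$ solutions with $a,a'\in S$ and $b,b'\in B$. The Cauchy–Schwarz inequality then gives the second inequality.

In the triangular model, reveal the cells of $S\times I$ in turn. Each has conditional probability at least $c$ of giving a new value below $m_L$. Except with probability $e^{-cL}$, there are at least $c|S|L$ such values. Then $Q\ge1-(1-c|S|L^{-2})^{|B|}$, which suffices because $|S||B|\le A^2L^2$.

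In the sequence model, put $r=|S/B|$ and choose one $(a,b)\in S\times B$ for each ratio. Let $\delta=1/(8A^3)$. For $x\in[\delta,2\delta]$, let $T(x)$ be the union, over these choices, of the intervals $\{y:\lfloor m_by\rfloor=\lfloor m_ax\rfloor\}$. The intervals lie in $[c,1]$, so the corresponding cells are proper, and they are disjoint by (2.2). Hence $T(x)$ has measure at least $crL^{-3}$. On the other hand, a given $y$ belongs to $T(x)$ only for a set of $x$ of measure at most $CrL^{-3}$.

Reveal the $U_i$, $i\in I$, in turn, and let $V$ be the union of the sets $T(U_i)$ found so far. Suppose the measure of $V$ is below a sufficiently small constant. By Fubini's theorem and Markov's inequality, the next seed then has probability at least $\delta/2$ of lying in $[\delta,2\delta]$ and enlarging $V$ by at least $crL^{-3}/2$. By Chernoff's bound, except with probability $e^{-cL}$, the final measure of $V$ is at least $c\min(1,rL^{-2})$. This is a lower bound for $Q$, and $r\le A^2L^2$. □

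**Lemma 4.4.** *Let $q\ge2$, and let $H$ be a set of rows determined by the columns not divisible by $q$. If $H$ almost surely has positive lower density, then almost surely every infinite component of $\Gamma_{\mathbb N}$ meets $H$.*

**Proof.** Condition on the columns not divisible by $q$. Choose $A$ so that $|H\cap(2n,An]|\ge n$ for all large $n$. Let $\mathscr F_n$ be generated by the remaining columns up to $n$. Fix a row $v$, and let $\mathscr C_n$ be its component in the graph formed from all columns known at time $n$.

If $\mathscr C(v)$ is infinite, then $n\in\mathscr C_n$ for infinitely many $n$. This is clear if some $\mathscr C_k$ is infinite. Otherwise $\mathscr C_k\ne\mathscr C_{k-1}$ for infinitely many $k$. Each such $\mathscr C_k$ contains a link with a cell $(n,k)$, and then $n\ge k$ and $n\in\mathscr C_k\subset\mathscr C_n$.

Apply Lemma 4.3 with $S=\{n\}$, $B=H\cap(2n,An]$ and $I$ the multiples of $q$ in $[n]$. Almost surely $Q\ge c/n$ for all large $n$. Given $\mathscr F_n$, the multiples of $q$ in $(n,2n]$ then link row $n$ to $H$ with probability bounded away from zero.

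Thus $\limsup_n\mathbb P\{\mathscr C(v)\cap H\ne\emptyset\mid\mathscr F_n\}>0$ almost surely on the event that $\mathscr C(v)$ is infinite. Lévy's zero–one law completes the proof. □

Let $J$ be periodic with density $\kappa$. Put $\lambda_0=\kappa^2\lambda$, $\phi_0=\kappa^2\phi$ and
$$\rho^*(x)=\inf_{0\le\gamma<2}\{\gamma x+\log\phi_0(\gamma)\}.$$
We use the following theorem of Biggins [3] for the branching random walk with parameter $\lambda_0$. If $\rho^*(x)>0$, then almost surely on survival, generation $k$ has $e^{k\rho^*(x)+o(k)}$ particles with total logarithmic displacement at most $kx$.

**Lemma 4.5.** *Let $\lambda_0>2/3$, $x\ge0$ and $0<\rho<\rho^*(x)$, and let $\tau>0$ be sufficiently small. For dyadic $L$, let $L^+$ be the least dyadic number not below $2L^{1+\tau x}$. Call $v\in(L,2L]$ fertile if its component in $\Gamma_J$ has at least $L^{\tau\rho}$ rows in $(L^+,2L^+]$. Then almost surely $(L,2L]$ contains at least $(\theta(\lambda_0)-o(1))L$ fertile rows.*

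**Proof.** Put $k=\lfloor\tau\log L\rfloor$, choose $\rho'\in(\rho,\rho^*(x))$, and start the branching random walk at $v$. By Biggins' theorem, with probability $\theta(\lambda_0)-o(1)$ at least $e^{\rho'k}$ particles of generation $k$ lie in $(0,L^+]$. Since $\phi_0(1/2)<\infty$, with probability $1-o(1)$ none lies below $ve^{-Ck}$.

Each of these particles independently has an infinite line of descent with probability $\theta(\lambda_0)$. Choose one without looking at the displacements. Along it, the logarithmic position is a random walk with positive drift, which passes $\log L^+$ within $C'k$ steps with probability $1-o(1)$. The overshoot is exponential with mean one, so it is at most $\log2$ with probability $1/2$.

Hence, with probability at least $\theta(\lambda_0)-o(1)$, the first $(C'+1)k$ generations place at least $L^{\tau\rho}$ particles in $(L^+,2L^+]$. The constant $C'$ does not depend on $\tau$. If $(C'+1)\tau\le c_0$, then Theorem 2.1(i) and Corollary 2.2 give the result. □

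In the two remaining proofs, $q$ is large and $J$ consists of the columns not congruent to $0$ or $1$ modulo $q$. Thus $\lambda_0=(1-2/q)^2\lambda$. The columns congruent to $1$ are called *spare*, and $J'$ is the union of $J$ and the spare columns. We condition on the columns in $J$.

**Proof of Theorem 4.1.** Take $q$ so large that $\lambda_0>2/3$. Put $\beta_0=\beta(\lambda_0)\in(0,1/2)$ and $x=-\phi_0'(\beta_0)>0$. By convexity of $\log\phi_0$ we have $\rho^*(x)=\beta_0x$.

Choose $0<\beta_2<\beta_1<\beta_0$, apply Lemma 4.5 with $\rho=\beta_1x$, and write $\Delta=\tau x$. Then $2L^\Delta\le L^+/L<4L^\Delta$, and a fertile row in $(L,2L]$ is connected to at least $L^{\Delta\beta_1}$ rows in $(L^+,2L^+]$. Choose $\varepsilon\in(0,1/10)$ with
$$5\varepsilon<\min\{\Delta(\beta_1-\beta_2),\ \Delta\beta_2/(1+\Delta)\}.$$

By (3.3), only $O(L^{2/3})$ rows in $(L,2L]$ are tangled. By (3.2) and the Borel–Cantelli lemma, for large dyadic $L$ at most $L^{1+\varepsilon}$ choices of two rows in this interval are joined by a clean path. By the Cauchy–Schwarz inequality, its fertile rows therefore meet at least $L^{1-2\varepsilon}$ components of $\Gamma_{\mathbb N}$, and hence of $\Gamma_J$. Using only the columns in $J$, select a set $B_L\subset(L,2L]$ of at least $L^{1-2\varepsilon}$ fertile rows from different components of $\Gamma_J$.

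Now let $S\subset(L,2L]$ be fixed, with $L^{5\varepsilon}\le|S|\le L^{1/2}$. Apply Lemma 4.3 to $S$, to $B_L\setminus S$ and to the spare columns in $(L/2,3L/4]$. Except with probability $e^{-cL}$, we obtain $Q\ge|S|L^{-1-3\varepsilon}$.

Next reveal the spare columns in $(3L/4,L]$ one by one. A given row of $B_L$ is reached by a given column, in the manner of Lemma 4.3, with probability at most $C|S|L^{-2}$. So, while fewer than $|S|$ rows have been reached, the next column reaches a new one with probability at least
$$Q-C|S|^2L^{-2}\ge\tfrac12|S|L^{-1-3\varepsilon}.$$
By Chernoff's bound, except with probability $\exp(-L^\varepsilon)$ in all, at least $|S|L^{-4\varepsilon}$ rows of $B_L$ are linked to $S$. These rows lie in different components of $\Gamma_J$. Hence $S$ is then connected in $\Gamma_{J'}$ to at least
$$|S|L^{\Delta\beta_1-4\varepsilon}\ge|S|(L^+/L)^{\beta_2}$$
rows in $(L^+,2L^+]$.

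Start from a fertile row $v\in(L_0,2L_0]$, with $L_0$ large, and put $L_{r+1}=L_r^+$. We construct sets $S_r\subset(L_r,2L_r]$, $r\ge1$, each consisting of $\lceil(L_r/L_0)^{\beta_2}\rceil$ rows connected to $v$. Fertility supplies $S_1$, and the preceding step leads from $S_r$ to $S_{r+1}$. That step applies because $L_r^{5\varepsilon}\le|S_r|\le L_r^{1/2}$, and because the choice of $S_r$ involves no spare column above $L_{r-1}\le L_r/2$.

The construction fails with probability at most $\sum_{r\ge1}\exp(-L_r^\varepsilon)$, which is summable over $v$. So all but finitely many fertile rows belong to the set $H$ of rows whose component $\mathscr C$ in $\Gamma_{J'}$ satisfies
$$\liminf_{N\to\infty}\frac{\log|\mathscr C\cap[N]|}{\log N}\ge\frac{\beta_2}{1+\Delta}.$$

By Lemma 4.4, every infinite component of $\Gamma_{\mathbb N}$ meets $H$, and so satisfies the same bound. Let $\tau\to0$, $\beta_2\to\beta_0$ and $q\to\infty$ along sequences. Together with Theorem 3.1, this identifies the exponent.

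Since $\theta$ is continuous, we have also shown that at least $(\theta(\lambda)-o(1))L$ rows of each dyadic block $(L,2L]$ lie in infinite components. The second statement of Corollary 2.2 then shows that their union has density $\theta(\lambda)>0$. Each component has density zero, so there are infinitely many. □

**Proof of Theorem 4.2.** Take $q$ so large that $\lambda_0>3/4$. Then $\rho^*(0)=\log(4\lambda_0/3)>0$, so Lemma 4.5 applies with $x=0$ and $L^+=2L$. Let $V_L$ be the set of fertile rows in $(L,2L]$. At most $CL^{1-\tau\rho}$ components of $\Gamma_J$ meet $V_L\cup V_{2L}$.

Fix a small $\varepsilon>0$. Consider the partitions of $V_L\cup V_{2L}$ into two sets $S,B$, each of size at least $\varepsilon L$, that do not separate rows of the same component of $\Gamma_J$. There are at most $\exp(CL^{1-\tau\rho})$ of them.

For each partition, apply Lemma 4.3 to the spare columns up to $L/2$, and then reveal those in $(L/2,L]$. The probability that no link joins $S$ to $B$ is at most $\exp(-L^{1-o(1)})$. Hence almost surely, for all large dyadic $L$, every such partition is crossed by an edge of $\Gamma_{J'}$.

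It follows that one component of $\Gamma_{J'}$ contains all but $\varepsilon L$ rows of $V_L\cup V_{2L}$; otherwise the components could be grouped into an uncrossed partition. The components found for $L$ and for $2L$ both contain most of $V_{2L}$, so they coincide. Thus a single component $H$ of $\Gamma_{J'}$ contains at least $(\theta(\lambda_0)-o(1))L$ rows of every large dyadic block.

By Lemma 4.4, every infinite component of $\Gamma_{\mathbb N}$ contains $H$, which proves uniqueness. Letting $q\to\infty$ and using Corollary 2.2 as before gives the density. □

## 5. Remarks and conjectures

Section 5 of [5] conjectures that for $m_n=\lfloor n^\alpha\rfloor$, $\alpha>2$, the size of $\mathscr I_n\cap\bigcup_{j>n}\mathscr I_j$ is approximately Poisson with mean $n^{3-\alpha}/(\alpha-2)$. The proof of Theorem 2.1, with $k=1$ and $J=\mathbb N$, confirms this for $\alpha=3$ in both models. With probability tending to one, the cells of row $n$ are proper and have distinct values, and its matches with later rows use distinct cells. The number of these matches converges in distribution to a Poisson variable with mean $\lambda\int_1^\infty y^{-2}dy=\lambda$.

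Our theorems concern $m_n=\lceil n^3/\lambda\rceil$ only. In the sequence model the proofs use this exact form through (2.2), which confines repeated overlaps of two seeds to few rational ratios. We do not claim the results for every sequence with $m_n\sim n^3/\lambda$.

Finally, we conjecture that for $2/3<\lambda<3/4$, in both models, $N^{-\beta(\lambda)}|\mathscr C\cap[N]|$ converges almost surely to a finite positive limit for every infinite component $\mathscr C$. The sprinkling in Section 4 loses arbitrarily small powers of $N$ and cannot detect such a limit.
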